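# The Sum Capacity of the State-Dependent Multiple-Access Channel with an Encoder That Cribs in Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the state-dependent multiple-access channel (MAC) of Bross and Lapidoth, Encoder 2 knows the i.i.d. state sequence in advance and overhears the inputs of Encoder 1. With $B$ blocks, their block-Markov scheme comes within a fraction $1/B$ of the sum capacity $C$. We study how far this can be improved.

Let $C_B$ be the sum capacity when the overheard inputs arrive in $B$ batches whose lengths are fixed by the code designer. For finite alphabets we give multi-letter formulas for $C_B$ and for $\lim_B B(C-C_B)$. The limit is zero unless a certain single-letter concave function has a corner at the origin. If this function has a nonzero second derivative there, and cribbing increases the sum capacity, then $C-C_B=\Theta(1/B^2)$. For a memory with defects we find the exact constant. On that channel the loss persists under causal cribbing, for which one batch suffices when there are no states. A second example shows that a loss of order $1/B$ can be unavoidable.

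**Keywords:** State-dependent MAC, cribbing encoder, block-Markov coding, Gel'fand–Pinsker channel.

## I. Introduction

In a state-dependent MAC, two encoders send independent messages over a channel whose law depends on an i.i.d. state. Suppose that Encoder 2 alone knows the state sequence, and knows it non-causally. Somekh-Baruch, Shamai and Verdú [2] found the capacity region when Encoder 2 also knows the message of Encoder 1. Bross and Lapidoth [1] replaced this knowledge by cribbing in the sense of Willems and van der Meulen [3]. They found the region for strictly causal and for causal cribbing.

The scheme of [1] runs over $B$ equal blocks. Encoder 2 consults the past inputs of Encoder 1 only between blocks, and the rates carry a factor $(B-1)/B$. Later work on partial and controlled cribbing [4]–[7] restricts what is overheard, but lets the number of blocks grow without bound. Tan [8] studied how the number of equal blocks affects the error exponents of relaying schemes. We know of no improvement on the order $1/B$ for this channel, and of no lower bound on the loss that holds for all codes.

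Here we let Encoder 2 receive the crib in $B$ batches of arbitrary prescribed lengths, and we place no other restriction on the code. The loss in sum capacity turns out to be governed by a single-letter concave function $F$, obtained by shifting the sum-rate constraint of [1]. Assume that cribbing increases the sum capacity.

- The loss is of order $1/B$ if $F$ has a corner at the origin. Otherwise it is $o(1/B)$.
- If $F$ has a nonzero second derivative at the origin, the loss is of order $1/B^2$. This order is attained by batch lengths that follow a squared sine.

We construct a channel of each kind. The channel with loss of order $1/B^2$ also shows an effect of the states. Without states, causal cribbing attains the sum capacity with no block-Markov coding at all. With states, no finite number of batches need suffice.

The lower bounds follow the backlog of information that has been cribbed but not yet delivered. The encoders can coordinate over a long batch only if the backlog is large. Building up the backlog and draining it both cost rate, and Wirtinger's inequality bounds the total cost. The closest precedent that we know is in interactive computation, where Braverman et al. [9] showed that the $r$-round information complexity of AND converges at rate $1/r^2$.

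Section II defines the model, Section III states the results, and Section IV proves them.

## II. Channel Model

The alphabets $\mathcal X_1,\mathcal X_2,\mathcal S,\mathcal Y$ are finite, and the channel $p(y|x_1,x_2,s)$ is memoryless. The states are i.i.d. with law $p_S$. The messages $W_1,W_2$ are uniform, and $W_1,W_2,S^n$ are independent. Rates are in nats, and $h_2$ denotes the binary entropy.

An $(e^{nR_1},e^{nR_2},n)$ code with *$B$ batches* consists of:

1. Deterministic times $0=n_0\le n_1\le\dots\le n_B=n$. Batch $b$ is the interval $(n_{b-1},n_b]$.
2. An encoder $X_1^n=f_1(W_1)$.
3. Encoding functions
$$X_{2,k}=f_{2,k}\big(W_2,S^n,X_1^{n_{b-1}}\big),\qquad n_{b-1}<k\le n_b. \tag{1}$$
4. A decoder that maps $Y^n$ to a pair of messages.

Let $C_B$ be the supremum of the sum rates achievable with vanishing average error probability as $n\to\infty$, with $B$ fixed. Thus $C_1$ is the sum capacity without cribbing. Taking $n$ batches of length one gives the strictly causal model of [1], whose sum capacity we denote by $C$. The scheme of [1] has $B$ batches and gives $C-C_B\le C/B$.

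In the *causal* model, $f_{2,k}$ may also depend on the current symbol $X_{1,k}$. This is model (1) for the channel whose second input is a map $\mathcal X_1\to\mathcal X_2$. Theorems 1 and 2 therefore cover the causal model, once they are applied to that channel.

Without states, the causal model has $C_1=C$. Indeed, a random map independent of $X_1$ can produce any joint input law [3].

## III. Main Results

An *$N$-letter law* is a law of the form
$$p(v)\,p_S^N(s^N)\,p(x_1^N|v)\,p(u,x_2^N|s^N,v)\prod_{k=1}^N p(y_k|x_{1,k},x_{2,k},s_k),$$
where $V$ and $U$ take finitely many values. We attach three numbers to it:
$$\begin{aligned}
Nr&=H(X_1^N|V)+I(U;Y^N|VX_1^N)-I(U;S^N|V),\\
N\sigma&=I(VUX_1^N;Y^N)-I(U;S^N|V),\\
Nc&=I(V;Y^N).
\end{aligned}$$
Let $\mathcal K$ be the closure of the set of all triples $(r,\sigma,c)$, over all $N$. This set is compact. It is convex because independent laws can be concatenated.

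Our first result characterizes $C_B$.

**Theorem 1.** *For every channel and every $B\ge1$,*
$$C_B=\max\ \min_{1\le b\le B}\Gamma_b,\qquad 
\Gamma_b=\sum_{j<b}t_jr_j+t_b(\sigma_b-c_b)+\sum_{j>b}t_j\sigma_j. \tag{2}$$
*The maximum is over probability vectors $(t_1,\dots,t_B)$ and triples $(r_b,\sigma_b,c_b)\in\mathcal K$.*

The formula is multi-letter. To describe its behavior for large $B$, define the single-letter function
$$F(\xi)=\sup_{\text{1-letter laws}}\min\{r,\ \sigma+\xi\},\qquad \xi\in\mathbb R .$$
For $N=1$, the number $r$ is the sum of the two individual-rate bounds of [1, Theorem 1], and $\sigma$ is its sum-rate bound. That theorem gives $C=F(0)$.

Lemma 2 below shows that $F(\xi)=\max_{\mathcal K}\min\{r,\sigma+\xi\}$. Hence $F$ is concave, with slopes in $[0,1]$. Define
$$c^*(\xi)=\min\big\{c:(r,\sigma,c)\in\mathcal K,\ \min\{r,\sigma+\xi\}=F(\xi)\big\},$$
and put
$$\bar c=\lim_{\delta\downarrow0}\sup_{|\xi|\le\delta}c^*(\xi)\le\ln|\mathcal Y|,\qquad J=F'(0^-)-F'(0^+).$$

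**Theorem 2.**

*(a) For every channel,*
$$\lim_{B\to\infty}B\,(C-C_B)=J\,c^*(0).$$
*Moreover, $c^*(0)>0$ if and only if $C_1<C$.*

*(b) If $F(\xi)=C+\lambda\xi-\frac{\kappa}{2}\xi^2+o(\xi^2)$ as $\xi\to0$, then*
$$2\pi^2\kappa\,c^*(0)^2\le\liminf_{B\to\infty}B^2(C-C_B)\le\limsup_{B\to\infty}B^2(C-C_B)\le2\pi^2\kappa\,\bar c^{\,2}.$$
*In particular, $C-C_B=\Theta(B^{-2})$ if $\kappa>0$ and $C_1<C$. The two bounds coincide if $c^*$ is continuous at $0$.*

*(c) We have $C-C_B=O(B^{-2})$ unless every 1-letter law attaining $F(0)$ satisfies*
$$p(x_1|v)=\exp\{-D(p_{Y|v,x_1}\|p_Y)\}\quad\text{whenever }p(v,x_1)>0. \tag{3}$$

We next give a channel for which these quantities can be computed. In the *two-cell memory*, the state $S=(T_0,T_1)$ is uniform on $\mathbb Z_3^2$, and $T_i$ is a defective level of cell $i$. Encoder 2 writes $X_2=(Z_0,Z_1)\in\mathbb Z_3^2$. Cell $i$ stores $M_i=Z_i$ if $Z_i\ne T_i$, and $M_i=Z_i+1$ otherwise. Encoder 1 selects a cell $X_1\in\{0,1\}$. Independently of everything else, the output is $(X_1,M_{X_1})$ with probability $1/3$ and an erasure otherwise.

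Put
$$\psi(\rho)=(1-\rho)\ln\frac{1+2^{1/(1-\rho)}}{3},$$
and define $\Phi$ on $[0,\ln2]$ by
$$\Phi\big(\ln2-h_2(p)\big)=\psi\Big(\frac p3\Big)+\psi\Big(\frac{1-p}3\Big).$$

**Theorem 3.** *For the two-cell memory, in both the strictly causal and the causal model, the maximum in (2) may be restricted to the triples*
$$r(\nu)=\ln2-\nu+\Phi(\nu),\qquad \sigma(\nu)=\tfrac13\ln2+\Phi(\nu),\qquad c(\nu)=\tfrac\nu3, \tag{4}$$
*where $0\le\nu\le\ln2$. Furthermore, $C=\frac13\ln2+\Phi(\frac23\ln2)$ and*
$$\lim_{B\to\infty}B^2(C-C_B)=\frac{8\pi^2(\ln2)^2}{81}\,\Big|\Phi''\big(\tfrac23\ln2\big)\Big|>0 .$$

Condition (3) is restrictive, but corners do occur. Hence the order $1/B$ cannot be improved for all channels.

**Theorem 4.** *In the strictly causal model there is a channel, with a constant state, for which $\lim_B B(C-C_B)>0$.*

*Remark.* These results concern the sum capacity. For $R_1$ alone, the factor $(B-1)/B$ can be exactly optimal. Take binary inputs, a constant state and $Y=X_2$. Given $W_2$, the output is determined by $X_1^{n_{b-1}}$ and $Y_{n_b+1}^n$. Choosing $b$ to be the longest batch gives $R_1\le(1-1/B)\ln2$.

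## IV. Proofs

### A. Proof of the achievability part in Theorem 1

The scheme combines Gel'fand–Pinsker coding [11] with a random mapping of the cribbed sequence, as in [6], [10]. Encoder 2 does not decode $W_1$. We use the standard typicality, covering and packing lemmas of [14, Chapters 2 and 3].

By continuity, we may assume that each $t_b$ is positive and that each triple comes from a law. Independent repetitions give all $B$ laws the same $N$. Treating $N$ channel uses as one, we may take $N=1$.

A subscript on $H$ or $I$ indicates the law. Put
$$g_b=I_b(U;Y|VX_1)-I_b(U;S|V).$$
If $g_b\le0$, replace $U$ by a constant. This makes $g_b=0$ and decreases no $\Gamma_j$. Now $\Gamma_b=\Lambda_b+\sum_jt_jg_j$, where
$$\Lambda_b=\sum_{j<b}t_jH_j(X_1|V)+t_bI_b(X_1;Y|V)+\sum_{j>b}t_jI_j(VX_1;Y).$$
It suffices to approach $R_1=\min_b\Lambda_b$ and $R_2=\sum_bt_bg_b$.

#### 1) Coding scheme

Batch $b$ has $nt_b$ symbols, up to rounding. Its codebooks are drawn independently, according to the $b$-th law.

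- For each possible past $x_1^{n_{b-1}}$, draw an i.i.d. word $\mathbf v_b(x_1^{n_{b-1}})$.
- For each $w_1$, draw $\mathbf x_{1,b}(w_1)$ memorylessly from $p(x_1|v)$, given the word $\mathbf v_b$ indexed by the earlier part of the codeword of $w_1$.
- For each possible word $\mathbf v$, draw $e^{nt_b(g_b-2\epsilon)}$ bins. Each holds $e^{nt_b(I_b(U;S|V)+\epsilon)}$ words $\mathbf u$ drawn memorylessly from $p(u|v)$. If $U$ is constant, use a single word.

*Encoding.* Both encoders know $\mathbf v_b$ when batch $b$ starts. The $b$-th part of $W_2$ selects a bin. Encoder 2 finds in it a word $\mathbf u$ that is jointly typical with $\mathbf v_b$ and the states of the batch. It then draws its input memorylessly from $p(x_2|u,v,s)$. This last randomness is fixed as part of the code.

*Decoding.* The receiver looks for the unique $w_1$ whose words $(\mathbf v_b,\mathbf x_{1,b})$ are jointly typical with the output in every batch. In each batch it then looks for the unique bin containing a word $\mathbf u$ that is jointly typical with these words and the output.

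#### 2) Bounding the probability of error

The covering step succeeds with probability tending to one. Given $\mathbf v_b$, the transmitted word $\mathbf x_{1,b}$ is drawn independently of the states and of the words chosen by Encoder 2 in that batch. By conditional typicality, all the true words are jointly typical with probability tending to one.

Condition on such true words and outputs, and fix a wrong message $w_1'$. Suppose that its codeword first differs from the true one in batch $b$. Below, $\delta$ tends to zero with the typicality parameter.

- In a batch $j<b$, it reproduces the true word with probability at most $e^{-nt_j(H_j(X_1|V)-\delta)}$.
- In batch $b$, it shares the true $\mathbf v_b$. It passes the test with probability at most $e^{-nt_b(I_b(X_1;Y|V)-\delta)}$.
- In a batch $j>b$, its past differs from the true past, so its $\mathbf v_j$ is an independent draw. It passes with probability at most $e^{-nt_j(I_j(VX_1;Y)-\delta)}$.

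The product of these bounds is $e^{-n(\Lambda_b-\delta)}$. The probability that the two codewords never differ is at most $e^{-n(\Lambda_B-\delta)}$, because $H_B(X_1|V)\ge I_B(X_1;Y|V)$. Hence $W_1$ is decoded reliably if $R_1<\min_b\Lambda_b-\delta$.

The total rate of the words $\mathbf u$ in batch $b$ is below $I_b(U;Y|VX_1)=I_b(U;X_1Y|V)$. By the packing lemma, the bins are also decoded reliably. ∎

### B. Proof of the converse in Theorem 1

Define
$$\Omega=I(VUX_1^N;S^N)+H(Y^N|VUX_1^N).$$
For an $N$-letter law the first term equals $I(U;S^N|V)$. Therefore
$$Nr=H(X_1^NY^N|V)-\Omega,\qquad N(\sigma-c)=H(Y^N|V)-\Omega,\qquad N\sigma=H(Y^N)-\Omega. \tag{5}$$
In particular, $r\ge\sigma-c$ on $\mathcal K$.

The next lemma shows that $\Omega$ is additive over consecutive segments. Its auxiliaries are block versions of those in [1], and its proof uses the telescoping form [12] of the Csiszár–Körner identity. A superscript $(b)$ denotes segment $b$, and $(<b)$ denotes all earlier segments.

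**Lemma 1.** *Let $S^N$ be i.i.d. with law $p_S$ and independent of $(V,X_1^N)$. Given $(V,U,X_1^N,X_2^N,S^N)$, let $Y^N$ be produced by the channel. Put*
$$V_b=(V,X_1^{(<b)}),\qquad U_b=(U,Y^{(<b)},S^{(>b)}).$$
*Assume that, for each $b$, the tuple $(U,X_2^{(\le b)},S^N)$ is independent of $X_1^N$ given $V_b$. Then $V_b$, $U_b$ and the variables of segment $b$ form a multi-letter law. If $\Omega_b$ is the value of $\Omega$ for that law, then $\Omega=\sum_b\Omega_b$.*

*Proof.* The outputs $Y^{(<b)}$ are generated from $V_b$, $X_2^{(<b)}$ and $S^{(<b)}$. Hence $(U_b,X_2^{(b)},S^{(b)})$ is independent of $X_1^N$ given $V_b$. Also, $S^{(b)}$ is independent of $V_b$. This proves the first claim.

Write $\Theta=(V,U,X_1^N)$. Then
$$\begin{aligned}
H(Y^N|\Theta)-H(S^N|\Theta)
&=\sum_b\big[H(Y^{(\le b)}S^{(>b)}|\Theta)-H(Y^{(<b)}S^{(\ge b)}|\Theta)\big]\\
&=\sum_b\big[H(Y^{(b)}|\Theta U_b)-H(S^{(b)}|\Theta U_b)\big].
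\end{aligned}$$
Given $(V_b,X_1^{(b)})$, the later inputs $X_1^{(>b)}$ are independent of $(U_b,S^{(b)},Y^{(b)})$. So the conditioning in term $b$ reduces to $(V_b,U_b,X_1^{(b)})$. Adding $H(S^N)=\sum_bH(S^{(b)})$ finishes the proof. ∎

Consider a code with $B$ batches. By (1), Lemma 1 applies with $V$ constant, $U=W_2$ and the batches as segments. Since $(W_2,X_1^n)$ is independent of $S^n$, Fano's inequality gives
$$n(R_1+R_2)-o(n)\le I(W_2X_1^n;Y^n)=H(Y^n)-\sum_j\Omega_j .$$
For each $b$,
$$H(Y^n)\le H(X_1^{(<b)}Y^n)\le\sum_{j<b}H(X_1^{(j)}Y^{(j)}|V_j)+H(Y^{(b)}|V_b)+\sum_{j>b}H(Y^{(j)}).$$
Put $t_j=(n_j-n_{j-1})/n$. By (5), $R_1+R_2\le\Gamma_b+o(1)$ for every $b$. This proves the converse. ∎

**Lemma 2.** *For every $\xi$, we have $F(\xi)=\max_{\mathcal K}\min\{r,\sigma+\xi\}$.*

*Proof.* Apply Lemma 1 to an $N$-letter law, with segments of length one. By (5) and the chain rule, $Nr\le\sum_kr_k$ and $N\sigma\le\sum_k\sigma_k$.

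Mix these $N$ single-letter laws uniformly, and include the index in $V$. The value of $r$ for the mixture is the average of the $r_k$. Its value of $\sigma$ is at least the average of the $\sigma_k$. Thus $\min\{r,\sigma+\xi\}\le F(\xi)$ on $\mathcal K$. The reverse inequality holds because $\mathcal K$ contains the single-letter triples. ∎

### C. Proof of Theorem 2

Write $L=C-C_B$. Let $\lambda$ be the average of $F'(0^-)$ and $F'(0^+)$, and put
$$\phi(\xi)=C+\lambda\xi-F(\xi).$$
This function is convex and nonnegative, and $\phi(0)=0$.

Theorem 1 gives $C_1=\max_{\mathcal K}(\sigma-c)\ge C-c^*(0)$. So $C_1<C$ implies $c^*(0)>0$. Conversely, suppose that $C_1=C$. The converse proof with $B=1$ produces laws with constant $V$, for which $c=0$ and $r\ge\sigma\ge C-o(1)$. By compactness, $c^*(0)=0$.

#### 1) Upper bounds on the loss

Take $\gamma\ge0$ and positive numbers $m_0,\dots,m_B$. Put
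$$M=\sum_{b=1}^Bm_{b-1},\qquad t_b=\frac{m_{b-1}}M,\qquad \xi_b=\gamma\Big(\frac{m_b}{m_{b-1}}-1\Big).$$
Suppose that we have triples in $\mathcal K$ and numbers $e_b$ with
$$c_b\le\gamma,\qquad \min\{r_b,\sigma_b+\xi_b\}\ge C+\lambda\xi_b-e_b.$$
Then
$$\Gamma_b\ge\sum_jt_j(C+\lambda\xi_j-e_j)-\sum_{j\ge b}t_j\xi_j-t_b\gamma .$$
Since $t_j\xi_j=\gamma(m_j-m_{j-1})/M$, the two subtracted terms add up to $\gamma m_B/M$ for every $b$. Theorem 1 therefore gives
$$L\le\frac1M\Big[\sum_{b=1}^Bm_{b-1}e_b+\gamma(m_0+m_B)\Big]. \tag{6}$$

*Part (a).* Fix $\delta\in(0,1)$ and put $\gamma=c^*(0)+\delta\ln|\mathcal Y|$. For $|\xi|\le\delta^2$, mix a triple attaining $c^*(0)$ with one attaining $F(\pm\delta)$, where the sign is that of $\xi$. Give the second triple the weight $|\xi|/\delta$. The mixture has $c\le\gamma$, and we may take $e=|\xi|\phi(\pm\delta)/\delta$.

Choose $\eta>0$ with $\gamma\eta\le\delta^2$, and let
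$$m_b=\min\big\{1,\ (1+\eta)^{\min(b,B-b)-\sqrt B}\big\}.$$
Then $|\xi_b|\le\delta^2$, $M\sim B$ and $m_0=m_B\to0$. The sequence rises by at most $1$ in total and falls by at most $1$ in total. By (6),
$$\limsup_B BL\le\gamma\,\frac{\phi(\delta)+\phi(-\delta)}\delta .$$
The right side tends to $Jc^*(0)$ as $\delta\to0$.

*Part (b).* This step uses only the bound $\phi(\xi)\le\frac\kappa2\xi^2+o(\xi^2)$. Fix $\epsilon>0$ and an integer $k\ge1$. Put $\gamma=\bar c+\epsilon$ and
$$m_b=z_b^2,\qquad z_b=\sin\frac{\pi(b+k)}{B+2k}.$$
By the concavity and symmetry of the sine, $z_b/z_{b-1}$ lies between $k/(k+1)$ and $(k+1)/k$. So for large $k$, uniformly in $b$ and $B$, we have $c^*(\xi_b)\le\gamma$ and $\phi(\xi_b)\le(\kappa+\epsilon)\xi_b^2/2$.

Use triples attaining $c^*(\xi_b)$, with $e_b=\phi(\xi_b)$. Then
$$m_{b-1}e_b\le\frac{\kappa+\epsilon}2\,\gamma^2\Big(2+\frac1k\Big)^2(z_b-z_{b-1})^2 .$$
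As $B\to\infty$ with $k$ fixed,
$$M\sim \frac B2,\qquad \sum_b(z_b-z_{b-1})^2\sim\frac{\pi^2}{2B},\qquad m_0=m_B=O(B^{-2}).$$
Substitute in (6), and then let $k\to\infty$ and $\epsilon\to0$. This gives $\limsup_B B^2L\le2\pi^2\kappa\bar c^{\,2}$.

*Part (c).* By the preceding argument, it suffices to show that $\phi(\xi)=O(\xi^2)$. Take an optimal 1-letter law that violates (3).

If $r\neq\sigma$, then near $0$ the function $\min\{r,\sigma+\xi\}$ is a linear minorant of $F$ that touches it at $0$.

If $r=\sigma$, define on the support of $(V,X_1)$
$$\chi(v,x_1)=-\ln p(x_1|v)-D(p_{Y|v,x_1}\|p_Y).$$
Its mean is $H(X_1|V)-I(VX_1;Y)=r-\sigma=0$. Multiply $p(v,x_1)$ by $1+\epsilon\chi(v,x_1)$, keeping $p(u,x_2|s,v)$ fixed. For small $|\epsilon|$ no support changes, so $r_\epsilon$ and $\xi_\epsilon=r_\epsilon-\sigma_\epsilon$ are smooth in $\epsilon$. At $\epsilon=0$, the derivative of $\xi_\epsilon$ is $\mathsf E\chi^2>0$. Since $F(\xi_\epsilon)\ge r_\epsilon$, we again obtain a smooth minorant that touches $F$ at $0$.

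In both cases the minorant lies below $C+\lambda\xi$, so its slope at $0$ is $\lambda$. Hence $\phi(\xi)=O(\xi^2)$.

#### 2) Lower bounds on the loss

We may assume that $c^*(0)>0$, and that $J>0$ in part (a) or $\kappa>0$ in part (b). Then $\phi(\xi)>0$ for $\xi\ne0$. Since the slopes of $F$ lie in $[0,1]$, we also have $0<\lambda<1$.

On $\mathcal K$, define $\ell=C-(1-\lambda)r-\lambda\sigma$. Lemma 2 gives $F(r-\sigma)\ge r$, so
$$\ell\ge\phi(r-\sigma). \tag{7}$$
Thus $\ell=0$ forces $r=\sigma=C$, and hence $c\ge c^*(0)$.

Fix $0<\epsilon<c^*(0)/2$ and put $\gamma=c^*(0)-\epsilon$. By compactness there is $\eta>0$, independent of $B$, such that on $\mathcal K$
$$\ell<\eta\quad\Longrightarrow\quad|r-\sigma|\le\epsilon\ \text{ and }\ c\ge\gamma. \tag{8}$$

Take a maximizer in (2). Put $\xi_b=r_b-\sigma_b$, and define the backlog
$$a_b=\sum_{j\le b}t_jr_j+\sum_{j>b}t_j\sigma_j-C_B,\qquad 0\le b\le B.$$
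The inequalities $\Gamma_b\ge C_B$ and $r_B\ge\sigma_B-c_B$ give
$$a_{b-1}\ge t_bc_b,\qquad a_B\ge0. \tag{9}$$
The definitions give
$$a_b-a_{b-1}=t_b\xi_b,\qquad L=\lambda a_0+\sum_{b=1}^Bt_b\ell_b+(1-\lambda)a_B. \tag{10}$$

Call batch $b$ *good* if $\ell_b<\eta$. By (10), the other batches have total length at most $L/\eta$. Then (8) and (9) yield
$$\sum_{b=0}^{B-1}a_b\ge\gamma\,(1-L/\eta). \tag{11}$$

*Part (a).* We have $\phi(\xi)\ge J|\xi|/2$ and $\min\{\lambda,1-\lambda\}\ge J/2$. By (7), (10) and (11),
$$L\ge\frac J2\Big(a_0+\sum_b|a_b-a_{b-1}|+a_B\Big)\ge J\max_ba_b\ge\frac{J\gamma(1-L/\eta)}B .$$
The upper bound shows that $L\to0$. Letting $B\to\infty$ and then $\epsilon\to0$ proves (a).

*Part (b).* We already know that $L=O(B^{-2})$. Set $a_{-1}=a_{B+1}=0$. Regard the $B+2$ terms of $L$ in (10), in order, as the costs of the steps $a_{b-1}\to a_b$ for $0\le b\le B+1$. Put
$$\zeta=B^{-3/2},\qquad z_b=\sqrt{a_b+\zeta}-\sqrt\zeta,\qquad \kappa_\epsilon=\inf_{0<|\xi|\le\epsilon}\frac{2\phi(\xi)}{\xi^2}.$$
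We claim that, for large $B$, every step costs at least
$$2\kappa_\epsilon(\gamma-\epsilon)(z_b-z_{b-1})^2. \tag{12}$$

Batches with $t_b=0$ are trivial. For a good batch with $t_b>0$, both $a_{b-1}$ and $a_b$ are at least $(\gamma-\epsilon)t_b$. Hence
$$(z_b-z_{b-1})^2=\frac{t_b^2\xi_b^2}{\big(\sqrt{a_b+\zeta}+\sqrt{a_{b-1}+\zeta}\big)^2}\le\frac{t_b\xi_b^2}{4(\gamma-\epsilon)} .$$
By (7), the cost is at least $\kappa_\epsilon t_b\xi_b^2/2$, which gives (12).

Now consider a batch that is not good, or one of the two end steps. Here $|a_b-a_{b-1}|$ is at most $K$ times the cost, where
$$K=\max\Big\{\frac1\lambda,\ \frac1{1-\lambda},\ \frac{\max_{\mathcal K}|r-\sigma|}{\eta}\Big\}.$$
Every cost is at most $L$, so
$$(z_b-z_{b-1})^2\le\frac{(a_b-a_{b-1})^2}{4\zeta}\le\frac{K^2L}{4\zeta}\cdot\text{cost}.$$
Since $L/\zeta\to0$, the claim follows.

The discrete Wirtinger inequality [13] states that if $z_{-1}=z_{B+1}=0$, then
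$$\sum_{b=0}^{B+1}(z_b-z_{b-1})^2\ge4\sin^2\Big(\frac\pi{2(B+2)}\Big)\sum_{b=0}^Bz_b^2 .$$
Since $\sqrt{a_b}\le z_b+\sqrt\zeta$, the triangle inequality and (11) give
$$\Big(\sum_{b=0}^Bz_b^2\Big)^{1/2}\ge\sqrt{\gamma(1-L/\eta)}-\sqrt{(B+1)\zeta}=\sqrt\gamma-o(1).$$
Summing (12) over all steps now yields
$$\liminf_B B^2L\ge2\pi^2\kappa_\epsilon\gamma(\gamma-\epsilon).$$
Letting $\epsilon\to0$ completes the proof. ∎

### D. Proof of Theorem 3

The symbol written in cell $i$ matters only when $X_1=i$. Knowledge of the current $X_1$ is therefore of no use, and the two models coincide. The Appendix shows that $0<\Phi'<1$ and $\Phi''<0$ on $(0,\ln2)$.

We begin with a single cell.

**Lemma 3.** *Let $T$ be uniform on $\mathbb Z_3$, and let $M\in\mathbb Z_3$ satisfy $M\ne T$. For every finite-valued $U$ and every $0\le\rho<1$,*
$$I(U;T)+\rho H(M|U)\ge\rho\ln3-\psi(\rho).$$
*Equality is attained by writing a suitable uniform $U$ into the cell, and then $M$ is uniform.*

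*Proof.* Fix $U=u$. By concavity, the entropy of $M$ is at least that of $f(T)$ for some map $f$ without fixed points. Such a map is not constant, so it has a one-point fiber $\{t\}$. Let $p=\Pr(T=t|U=u)$. By data processing, the contribution of $u$ is at least
$$D\big(\mathrm{Ber}(p)\|\mathrm{Ber}(\tfrac13)\big)+\rho h_2(p)=\ln3-(1-\rho)h_2(p)-(1-p)\ln2 .$$
The minimum of this expression is $\rho\ln3-\psi(\rho)$, attained at $p=(1+2^{1/(1-\rho)})^{-1}$.

For equality, let $T=U$ with this probability, and let $T$ be uniform on the other two values otherwise. ∎

Take any $N$-letter law. Let $O_k=X_{1,k}$ if output $k$ is not erased, and let $O_k$ be an erasure otherwise. Put
$$V_k=(V,O^{k-1}),\qquad \nu=\ln2-\frac1N\sum_kH(X_{1,k}|V_k).$$
Replacing $X_1^N$ by $O^N$ gives an $N$-letter law for the deterministic channel with inputs $O$ and $X_2$. Let $\Omega'$ be its value of $\Omega$. Given $V$, the pair $(X_1^N,O^N)$ is independent of $U$, the states and the cell contents. Hence $\Omega=\Omega'+Nh_2(\frac13)$.

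Apply Lemma 1 to the new law, with segments of length one. Given $V_k=v$, cell $i$ is read with probability $\rho_i=\frac13\Pr(X_{1,k}=i|v)$, independently of $U_k$ and the contents. The two defects remain independent and uniform. The contribution of $v$ to $\Omega'_k$ is therefore at least
$$\sum_{i=0}^1\big[I(U_k;T_{i,k}|V_k=v)+\rho_iH(M_{i,k}|U_k,V_k=v)\big]\ge\tfrac13\ln3-\psi(\rho_0)-\psi(\rho_1).$$
Put $\beta=h_2(\frac13)+\frac13\ln3$. Averaging, and using the concavity of $\Phi$, we get
$$\Omega\ge N\big(\beta-\Phi(\nu)\big).$$

Next, $H(X_{1,k}|VX_1^{k-1})\le H(X_{1,k}|V_k)$, and
$$H(O^N|V)=N\big[h_2(\tfrac13)+\tfrac13(\ln2-\nu)\big].$$
Each cell that is read adds at most $\ln3$ to the output entropy. Thus
$$\begin{aligned}
H(X_1^NY^N|V)&\le N[\beta+\ln2-\nu],\\
H(Y^N|V)&\le N[\beta+\tfrac13(\ln2-\nu)],\\
H(Y^N)&\le N[\beta+\tfrac13\ln2].
\end{aligned}$$
By (5),
$$r\le r(\nu),\qquad \sigma-c\le\sigma(\nu)-c(\nu),\qquad\sigma\le\sigma(\nu). \tag{13}$$
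By compactness, every point of $\mathcal K$ satisfies (13) for some $\nu\in[0,\ln2]$.

A 1-letter law attains equality in all three bounds. Let $V$ be a uniform bit, and let $X_1$ be its output through a binary symmetric channel with $H(X_1|V)=\ln2-\nu$. Given $V$, code the two cells independently as in Lemma 3, with $\rho_i=\frac13\Pr(X_1=i|V)$. Each $\Gamma_b$ is nondecreasing in the three quantities in (13), so the first assertion follows.

The function $r(\nu)$ is strictly decreasing, and $\sigma(\nu)$ is strictly increasing. For small $|\xi|$, the unique maximizer of $\min\{r(\nu),\sigma(\nu)+\xi\}$ is therefore $\nu_\xi=\frac23\ln2-\xi$. Hence
$$F(\xi)=\tfrac13\ln2+\xi+\Phi(\nu_\xi).$$
A point of $\mathcal K$ that attains $F(\xi)$ must satisfy (13) with $\nu=\nu_\xi$, and it must have $\sigma=\sigma(\nu_\xi)$. The middle inequality then gives $c\ge\nu_\xi/3$. Thus $c^*(\xi)=\nu_\xi/3$, which is continuous.

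Theorem 2(b) now applies with $\kappa=-\Phi''(\frac23\ln2)$ and $c^*(0)=\bar c=\frac29\ln2$. ∎

### E. Proof of Theorem 4

We build a channel on which a single law maximizes both $r$ and $\sigma$, with equal values, and on which cribbing is needed.

#### 1) The channel

We choose a large integer $q$, and then a large integer $d$. The inputs are $X_1=(A,Z_1)$ and $X_2=(G,Z_2)$, both in $\{1,\dots,q\}\times\mathbb Z_d$. The output is
$$Y=(A,\ G',\ Z_1+N_1,\ Z_2+N_2).$$
Given the inputs, $G'$, $N_1$ and $N_2$ are independent. When $G=g$, the law of $G'$ is
$$P_g(y)=\tfrac12\mathbf 1\{y=g\}+\tfrac1{2q}.$$
Define
$$e^\tau=\tfrac34q^{3/2},\qquad \mu(a|g)=\frac{e^{\tau\mathbf 1\{a=g\}}}{e^\tau+q-1},\qquad Q_a=\sum_g\mu(a|g)P_g .$$
Since $\mu$ is symmetric, $Q_a$ is a probability law.

Each noise is uniform on $\mathbb Z_d\setminus\{0\}$ with some probability at most $1-1/d$, and is zero otherwise. For $(A,G)=(a,g)$, these probabilities are chosen so that
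$$H(N_1)=\ln\big(q\,\mu(a|g)\big)+D(P_g\|Q_a),\qquad H(N_2)=-\ln\mu(a|g). \tag{14}$$

The values in (14) depend only on whether $a=g$, and not on $d$. They are positive for large $q$. This needs checking only for $H(N_1)$ with $a\ne g$. There $q\mu(a|g)\sim\frac43q^{-1/2}$ and $D(P_g\|Q_a)=\frac12\ln q+o(1)$, so the value tends to $\ln\frac43$. Hence (14) can be met once $d$ is large.

#### 2) The maximum of $\sigma$

Let $P^*(a,y,z_1,z_2)=Q_a(y)/(qd^2)$. By (14), every input pair satisfies $D(p_{Y|x_1,x_2}\|P^*)=2\ln d$. Every 1-letter law therefore has
$$\sigma\le I(X_1X_2;Y)=2\ln d-D(p_Y\|P^*). \tag{15}$$

Take $V=G$ uniform, $A\sim\mu(\cdot|G)$, independent uniform $Z_1$ and $Z_2$, and $U=X_2$. Then $p_Y=P^*$, so $\sigma=2\ln d$. The average of the values $H(N_2)$ in (14) is $H(A|G)$, so also
$$r=[H(A|G)+\ln d]+[\ln d-H(A|G)]=2\ln d .$$

#### 3) The maximum of $r$

We show that $r\le2\ln d$ for every 1-letter law. Conditioning on $V$, it suffices to bound $H(X_1)+I(X_2;Y|X_1)$ for independent inputs.

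Let $\omega$ be the law of $G$, and put $m=\max_g\omega_g$. Subadditivity of the output entropy gives
$$I\big(X_2;Y|X_1=(a,z)\big)\le H(G')-H(P_1)+I(G;N_1|A=a)+\ln d+\tau\omega_a-\ln(e^\tau+q-1).$$
Also, $H(A)+\tau\,\mathsf E\,\omega_A\le\ln\sum_ae^{\tau\omega_a}$. Therefore
$$H(X_1)+I(X_2;Y|X_1)\le2\ln d+\Psi(\omega)+\max_aI(G;N_1|A=a), \tag{16}$$
where
$$\Psi(\omega)=H(G')-H(P_1)+\ln\frac{\sum_ae^{\tau\omega_a}}{e^\tau+q-1}.$$

We claim that for large $q$ there is $k_q>0$ such that $\Psi(\omega)\le-k_q(1-m)$ for all $\omega$.

Suppose first that $m\le\frac12$. By convexity, $\sum_ae^{\tau\omega_a}\le q+2e^{\tau/2}\sim q$. Moreover, $H(G')\le\ln q$ and $H(P_1)=\ln(2\sqrt q)+o(1)$. Thus $\Psi\le\ln\frac23+o(1)$, uniformly in $\omega$.

Suppose next that $m\ge\frac12$, say $\omega_1=m$. Bound $H(G')$ by its cross-entropy with $P_1$, and use $D(P_2\|P_1)=\frac12\ln(q+1)$. Together with convexity of the exponential, this gives
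$$\Psi(\omega)\le\frac{1-m}2\ln(q+1)+\ln\frac{e^{\tau m}+e^{\tau(1-m)}+q-2}{e^\tau+q-1}.$$
The right side is convex in $m$ and vanishes at $m=1$. At $m=\frac12$ it equals $-\frac14\ln q+O(1)$, which is negative. The claim follows. Fix such a $q$.

Let $\Delta_d$ be the sum of the two divergences between the two possible laws of $N_1$. By convexity of divergence,
$$I(G;N_1|A=a)\le\omega_a(1-\omega_a)\Delta_d\le(1-m)\Delta_d .$$
Under each of the two laws, $\Pr(N_1\ne0)\sim H(N_1)/\ln d$ as $d\to\infty$. These probabilities tend to zero and their ratio has a finite positive limit, so $\Delta_d\to0$. Choose $d$ with $\Delta_d\le k_q$. Then (16) gives $r\le2\ln d$.

#### 4) The loss

We have shown that $F(\xi)=2\ln d+\min\{0,\xi\}$. Hence $J=1$.

Without states, $C_1$ is the maximum of $I(X_1X_2;Y)$ over independent inputs [14, Chapter 4]. Independent inputs make $A$ and $G'$ independent, whereas they are dependent under $P^*$. By (15), $C_1<C$. Theorem 2(a) now gives $\lim_BB(C-C_B)=c^*(0)>0$. ∎

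## Appendix: Concavity of $\Phi$

For $0\le\rho\le\frac13$, put $\alpha=1/(1-\rho)\le\frac32$ and $\theta=\frac12\ln2$. Differentiation in $\rho$ gives
$$w(\rho):=\psi''(\rho)=\frac{\theta^2\alpha^3}{\cosh^2(\theta\alpha)},\qquad 
(\ln w)'=3\alpha-2\theta\alpha^2\tanh(\theta\alpha)\in(0,3\alpha].$$
The subtracted term is increasing, so $(\ln w)''\le3\alpha^2$. Thus $w$ is increasing and $w''\le12\alpha^2w\le27w$.

For $0\le z<1$, let
$$\nu(z)=\ln2-h_2\Big(\frac{1-z}2\Big),\qquad P(z)=\Phi(\nu(z))=\psi\Big(\frac{1+z}6\Big)+\psi\Big(\frac{1-z}6\Big).$$
Then $\nu''=1/(1-z^2)$ and $P''=\Sigma/36$, where $\Sigma(z)=w(\frac{1+z}6)+w(\frac{1-z}6)$. We have
$$\Sigma'(z)=\frac16\int_{(1-z)/6}^{(1+z)/6}w''(\rho)\,d\rho\le\frac16\cdot\frac z3\cdot27\,\Sigma(z)=\frac32z\,\Sigma(z).$$
It follows that $Q=P''/\nu''=(1-z^2)\Sigma/36$ is positive and strictly decreasing.

Since $P'(0)=\nu'(0)=0$, the derivative $\Phi'(\nu(z))=P'(z)/\nu'(z)$ is the average of $Q$ over $[0,z]$ with weight $\nu''$. Therefore, for $0<z<1$,
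$$0<Q(z)<\Phi'(\nu(z))<Q(0)=\frac{w(0)}{18}<1,$$
and
$$\Phi''(\nu(z))=\frac{\nu''(z)}{\nu'(z)^2}\big[Q(z)-\Phi'(\nu(z))\big]<0 .$$
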